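# Optimal Reward Comparisons from Separately Collected Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct reward comparison asks whether two reward functions induce the same behavior, without training a policy. Often each reward is known only on its own sample of rollouts, and the two samples share few transitions. This paper determines how many rollouts are then needed in the worst case. We consider layered episodic environments with $N$ feasible transitions and horizon $H$, noise-free rewards with bounded returns, and unknown Markov sampling policies. A comparison must accept rewards that agree up to potential shaping and positive scaling. It must reject rewards that rank two policies oppositely by a margin $\varepsilon\le 1/32$, provided both samples cover these policies with coefficient $K\ge2$. For large $N$ and $H\le N^{1/3}$, the number of rollouts needed is, up to absolute constants,
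$$\frac1h\min\Big\{(\kappa^2N)^{h/(h+1)},\ \kappa N^{1-1/(2h)}\Big\},\qquad \kappa=K/\varepsilon,\quad h=\min\{H,\lceil\ln N\rceil\}.$$
For fixed $K$ and $\varepsilon$, this has order $N^{H/(H+1)}/H$ up to horizon $\ln N$, and $N/\ln N$ beyond it. Comparing returns on trajectories stitched from common transitions attains the bound. Below it, no method can tell equivalent rewards from exactly opposite ones. If both samples come from the same unknown policy, the optimal exponent of $N$ falls to $2/3$ for every fixed $H\ge3$, with polynomial dependence on the horizon.

## 1 Introduction

Two reward functions can differ numerically and still express the same preferences. For example, adding a potential shaping term changes rewards arbitrarily but preserves the ranking of policies (Ng et al., 1999). Direct reward comparison methods try to see through such differences without optimizing either reward (Gleave et al., 2021; Wulfe et al., 2022; Skalse et al., 2024). They typically assume that both rewards can be evaluated wherever needed.

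Nyanhongo et al. (2025) studied the harder setting of *transition sparsity*, where each reward is available only on the transitions of its own rollouts. Their Sparsity Resilient Reward Distance (SRRD) canonicalizes the two samples separately and correlates the results on their common transitions. Their experiments use two kinds of data. In the first, both samples come from the same policy. In the second, the samples come from different agents. Their work leaves a basic question open: *how sparse can two reward samples be before no comparison, by any method, is reliable?*

We answer this question for layered episodic environments, and the answer differs for the two kinds of data. Table 1 gives a summary.

| How the two samples are collected | Horizon | Rollouts per sample |
|---|---|---|
| Both rewards on the same rollouts | any | $O(H)$ |
| Independent rollouts of one policy | $3\le H\le N^{1/5}$ | $\Omega(N^{2/3})$ and $O((HN)^{2/3})$ |
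| Rollouts of two policies | $H\le\ln N$ | $\Theta(N^{H/(H+1)}/H)$ |
| Rollouts of two policies | $\ln N\le H\le N^{1/3}$ | $\Theta(N/\ln N)$ |

*Table 1: Worst-case sample sizes in the model of Section 3, for fixed coverage coefficient $K$, fixed margin $\varepsilon$, and a large number $N$ of feasible transitions.*

**Contributions.** The main result, Theorem 1, gives the sample complexity for two sampling policies when $H\le N^{1/3}$. It is tight up to absolute constants in $N$, $H$, $K$ and $\varepsilon$ simultaneously. Its lower bound applies to every distance computed from the samples alone, including SRRD. At horizon $\lceil\ln N\rceil$, each sample must already contain $\Omega(NK/\varepsilon)$ transitions, counted with multiplicity. Its upper bound uses a statistic that is exactly invariant to shaping on every sample. The same statistic certifies low regret among covered policies (Theorem 2 and Proposition 1). Theorem 3 shows that a shared sampling policy lowers the exponent to $2/3$, even when that policy is unknown.

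## 2 Related Works

EPIC removes shaping by a canonicalization and then takes a Pearson distance. It bounds regret under a coverage condition (Gleave et al., 2021). DARD adapts the canonicalization to the dynamics (Wulfe et al., 2022), and Jenner et al. (2022) define canonical rewards on general transition graphs. STARC metrics bound worst-case regret from both sides (Skalse et al., 2024). These works study the distance between accessible reward functions. Nyanhongo et al. (2025) bound the residual shaping of three sample-based formulas, assuming that the samples have the same transitions and that missing forward transitions are negligible. We know of no earlier sample complexity bounds for comparing separately sampled rewards up to shaping.

In offline reinforcement learning, Jia et al. (2025) show that small errors in total returns under a sampling policy imply small value errors for covered policies; see also Ren and Xie (2026). Lemma 2 and the first row of Table 1 are variants of this principle, and we do not claim them as new. The principle does not directly compare separate samples, because these may have no complete trajectory in common.

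Our main upper bound is a birthday paradox for trajectories. Its closest relative is the hypergraph birthday lemma of Chen et al. (2024), which finds a $k$-element witness from about $N^{1-1/k}$ independent draws. Fei (2026) develops such lemmas for graph properties. Taking $k=2H$ suggests the second exponent in our formula. We must also handle the dependence within rollouts, and we obtain the exponent $H/(H+1)$ and the sharp dependence on the horizon. Our second moment argument borrows the planting viewpoint of Mossel et al. (2022).

The exponent $2/3$ is familiar from testing closeness of distributions (Valiant, 2011; Batu et al., 2013; Chan et al., 2014). Theorem 3 adapts two ideas from that literature: reweighting by a pilot sample (Diakonikolas and Kane, 2016), and hiding rare collisions among frequent ones.

## 3 Preliminaries

This section defines the environment, the notion of disagreement between rewards, and the comparison task. The letters $c$, $C$ and $N_0$ denote positive absolute constants whose values may change.

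### 3.1 Markov Decision Processes

We consider a finite Markov decision process with state layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. Each transition $e=(s,a,s')$ goes from one layer to the next. The dynamics may be stochastic, and action sets may depend on the state. At most $N$ transitions are *feasible*, meaning that $s'$ has positive probability given $(s,a)$. A general finite-horizon environment takes this form once time is added to the state, and $N$ then counts time-indexed transitions.

We identify a trajectory $\tau=(e_1,\dots,e_H)$ with its set of transitions, and write $s_1,\dots,s_H$ for its states. All policies are Markov. A policy $\pi$ induces a trajectory law $P_\pi$ and visit probabilities $D_\pi(e)$ and $D_\pi(s)$. Whenever all $D_\pi(e_t)$ are positive,
$$P_\pi(\tau)=\prod_{t=1}^{H}D_\pi(e_t)\Big/\prod_{t=1}^{H-1}D_\pi(s_t).\tag{1}$$

For $X\in\{A,B\}$, a reward $R_X$ is a real function on feasible transitions. Its return is $G_X(\tau)=\sum_tR_X(e_t)$, and $J_X(\pi)=\mathbb E_\pi G_X$. A discount $\gamma\in(0,1]$ can be absorbed by multiplying rewards at step $t$ by $\gamma^{t-1}$ and potentials in layer $t$ by $\gamma^t$.

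### 3.2 Policy Invariance and Reward Conflict

Rewards $R_A$ and $R_B$ are **equivalent** if
$$R_B(s,a,s')=\alpha R_A(s,a,s')+\phi(s')-\phi(s)$$
for some $\alpha>0$ and some potential $\phi$ that vanishes on $\mathcal S_H$.

The **reward sample** $X$ consists of $m$ independent rollouts of an unknown sampling policy, with each transition labeled by $R_X$. The two samples are independent. We write $P_X$ and $D_X$ for the trajectory law and visit probabilities of sampling policy $X$.

We normalize so that $|G_X|\le1$ on the support of $P_X$. This does not bound individual rewards or intermediate potentials.

As in Gleave et al. (2021), guarantees concern policies that the sampling distributions cover. Let
$$\Pi_K=\{\pi:\ D_\pi(e)\le K\min(D_A(e),D_B(e))\text{ for all }e\}.$$
This is a condition on distributions. The samples themselves may miss most transitions of a covered policy. By (1), both returns lie in $[-1,1]$ on every trajectory of a covered policy.

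**Definition 1 (Reward Conflict).** The conflict between $R_A$ and $R_B$ is
$$\Gamma=\max_{\pi,\pi'\in\Pi_K}\min\{J_A(\pi)-J_A(\pi'),\ J_B(\pi')-J_B(\pi)\},$$
with $\Gamma=0$ if $\Pi_K$ is empty.

This is a quantitative form of the hackability of Skalse et al. (2022). It vanishes for equivalent rewards, and it controls regret.

**Proposition 1 (Conflict Bounds Regret).** *Let $\pi_B$ maximize $J_B$ over $\Pi_K$, and suppose $L=\max_{\Pi_K}J_B-\min_{\Pi_K}J_B>0$. Then $\max_{\Pi_K}J_A-J_A(\pi_B)\le4\Gamma/L$.*

*Proof.* See Appendix A.1.

### 3.3 Comparisons with Unsampled Transitions

Throughout, $K\ge2$, $0<\varepsilon\le1/32$, and $\kappa=K/\varepsilon$.

**Definition 2 (Sample Complexity).** A *comparison test* sees the two samples and the parameters $N,H,K,\varepsilon$. With probability at least $2/3$, it must accept if the rewards are equivalent and reject if $\Gamma\ge\varepsilon$. Let $m_{\rm two}$ be the least $m$ for which one test succeeds on all instances. Let $m_{\rm one}$ be the least such $m$ when the two sampling policies are promised to be equal.

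Any sample-based distance that separates equivalent rewards from conflicting ones gives a test by thresholding. Lower bounds for tests therefore apply to all such distances. Our tests do not know the dynamics, while our lower bounds hold even if the dynamics are known.

## 4 Approach: Stitched Reward Comparisons

Call a trajectory **stitched** if each of its transitions occurs in both samples. Different transitions may come from different rollouts. Both returns of a stitched trajectory are known exactly, and shaping cancels along it.

For $\theta\in[0,1]$, put $g_\theta=(1-\theta)G_A-\theta G_B$. The parameter $\theta$ accounts for the unknown scale.

**Definition 3 (Stitched Discrepancy).**
$$\widehat D=\min_{\theta\in[0,1]}\ \max_{\tau,\tau'\text{ stitched}}\big(g_\theta(\tau)-g_\theta(\tau')\big),$$
with $\widehat D=0$ if no trajectory is stitched. Define $D_\infty$ in the same way, using all trajectories in the supports of both $P_A$ and $P_B$.

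For fixed $\theta$, the maximum takes one longest-path pass and one shortest-path pass over at most $mH$ common transitions. It is a convex function of $\theta$. We do not claim that $\widehat D$ satisfies the triangle inequality.

**Proposition 2 (The Stitched Discrepancy is Invariant to Shaping).** *On every pair of samples, $\widehat D$ is unchanged by potential shaping of either reward. It vanishes for equivalent rewards, and $\widehat D\le D_\infty$.*

*Proof.* See Appendix A.1.

### 4.1 Optimal Sample Sizes

Let $h=\min\{H,\lceil\ln N\rceil\}$ and
$$M(\kappa)=\frac1h\min\Big\{(\kappa^2N)^{h/(h+1)},\ \kappa N^{1-1/(2h)}\Big\}.$$
Note that $\kappa N^{h/(h+1)}/h\le M(\kappa)\le\kappa^2N^{h/(h+1)}/h$, and that $M(a\kappa)\le a^2M(\kappa)$ for $a\ge1$.

The next lemma says that any likely behavior of a covered policy can be stitched from about $M$ rollouts.

**Lemma 1 (Stitching).** *Let $N\ge3$ and $H\le N^{1/3}$. Let $\pi\in\Pi_K$, and let $\mathcal B$ be a set of trajectories with $P_\pi(\mathcal B)\ge\eta$, where $K/\eta\ge32$. If $m\ge C\,M(K/\eta)$, then some trajectory in $\mathcal B$ is stitched with probability at least $9/10$.*

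*Proof.* See Appendix A.2.

**Theorem 1.** *For $N\ge N_0$ and $1\le H\le N^{1/3}$,*
$$c\,M(\kappa)\le m_{\rm two}\le C\,M(\kappa).$$
*The upper bound is attained by accepting exactly when $\widehat D=0$. The lower bound holds with known deterministic dynamics, with all rewards in $[-3,3]$, and under the promise that $R_B$ is equivalent to either $R_A$ or $-R_A$.*

*Proof.* See Appendices A.3 and A.4.

The two terms in $M$ correspond to two ways of stitching. In the first, a whole rollout of sample $A$ is assembled from pieces of sample $B$. In the second, the trajectory is assembled from pieces in both samples. When $H\ge\ln N$, the formula reduces to $\Theta(\kappa N/\ln N)$.

One might expect the many transitions seen in only one sample to help remove shaping. The lower bound shows that, in the worst case, they save only a constant factor.

At the cost of a logarithm, the value of $\widehat D$ becomes a quantitative certificate.

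**Theorem 2.** *Let $N\ge3$, $H\le N^{1/3}$ and $\delta\in(0,1)$. If $m\ge C\,M(\kappa)\ln\frac1{\varepsilon\delta}$, then with probability at least $1-\delta$,*
$$\Gamma-\varepsilon\le\widehat D\le D_\infty.$$

*Proof.* See Appendix A.3.

On this event, the regret in Proposition 1 is at most $4(\widehat D+\varepsilon)/L$.

### 4.2 A Shared Sampling Policy

Now suppose $P_A=P_B=P$, with visit probabilities $D$. The average return of rollouts through a given transition then has the same meaning in both samples. These averages are enough to detect conflict.

**Lemma 2.** *For all $\theta\in[0,1]$ and $\xi\in\mathbb R$,*
$$\Gamma\le2K\sum_e\Big|\mathbb E_P\big[(g_\theta(\tau)-\xi)\mathbf 1\{e\in\tau\}\big]\Big|.$$

*Proof.* See Appendix A.5.

As a result, isolated common transitions are informative, and no complete trajectory has to be stitched.

**Theorem 3.** *For all $N$ and $H$,*
$$m_{\rm one}\le C\big((H\kappa^2N)^{2/3}+(H\kappa)^4\big).$$
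*If $3\le H\le N/2$ and $N\ge\max\{N_0,\kappa^{10}\}$, then $m_{\rm one}\ge c\,(\kappa^2N)^{2/3}$.*

*Proof.* See Appendices A.5 and A.6.

For example, fix $K$ and $\varepsilon$, and take $H=\lceil\ln N\rceil$. Two sampling policies require $\Theta(N/\ln N)$ rollouts. One sampling policy requires only $O((N\ln N)^{2/3})$.

## 5 Conclusion and Future Work

How much transition sparsity a reward comparison can tolerate depends on how the samples were collected. With two unknown sampling policies, stitching common transitions is optimal, and at logarithmic horizons the data must be as large as the environment. With one sampling policy, a polynomially small fraction of the transitions suffices at such horizons.

These are worst-case results for layered environments with noise-free rewards. They are compatible with good empirical performance of SRRD on structured domains. Several questions remain. Theorem 3 leaves a gap in $H$, which is a factor $H^{2/3}$ in the leading term. Theorem 1 does not cover $H>N^{1/3}$. Its hard instances use sampling policies with different supports, so the rate for unequal policies with bounded likelihood ratios is open. Finally, we have not treated rewards that become equivalent only after averaging over next states.

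## Appendix A: Derivations, Theorems and Proofs

If $\pi,\pi'$ attain the maximum in Definition 1, then
$$\mathbb E_\pi g_\theta-\mathbb E_{\pi'}g_\theta\ge\Gamma\quad\text{for all }\theta\in[0,1].\tag{2}$$
We also use Harris's inequality: increasing events of independent bits are nonnegatively correlated (Harris, 1960).

### A.1 Proofs of Propositions 1 and 2

**Proposition 1.** Let $r\le2$ be the regret, and put $p=r/(2+L)$. The vectors $D_\pi$ with $\pi\in\Pi_K$ form a convex set. Hence some $\pi\in\Pi_K$ mixes a maximizer of $J_A$, with weight $1-p$, and a minimizer of $J_B$, with weight $p$. Then
$$J_A(\pi)-J_A(\pi_B)\ge r-2p=pL,\qquad J_B(\pi_B)-J_B(\pi)\ge pL.$$
Since $L\le2$, we get $\Gamma\ge pL\ge rL/4$. ∎

**Proposition 2.** Shaping changes every return by the same constant $-\phi(s_0)$, which cancels in Definition 3. For equivalent rewards, $g_\theta$ is constant at $\theta=1/(1+\alpha)$. By (1), stitched trajectories lie in both supports, so $\widehat D\le D_\infty$. ∎

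### A.2 Proof of Lemma 1

In this proof, $\kappa$ denotes $K/\eta$.

Give each sample a Poisson number of rollouts with mean $m$. It suffices to show that the failure probability is then at most $1/20$. Indeed, by Markov's inequality, both Poisson samples fit inside fixed samples of size $\lceil 40m\rceil$ except with probability $1/20$, and adding rollouts only helps.

In Poisson sample $X$, each trajectory $\tau$ is *present* independently, with probability $1-\exp(-mP_X(\tau))$. For a set $F$ of transitions, let $\mathcal C_X(F)$ be the increasing event that all of them occur in sample $X$.

**Step 1: typical trajectories.** Let $Q=P_\pi(\cdot\mid\mathcal B)$, with visit probabilities $w(e)$ and $w(s)$. Then $w\le D_\pi/\eta$, so $w(e)\le\kappa D_X(e)$. For $w(e)>0$, define
$$\mu=\frac m\kappa,\qquad u(e)=\frac1{\mu w(e)},\qquad y=\frac{4N}{H\mu}.$$
Since $1-\exp(-x)\ge x/(1+x)$,
$$\Pr\mathcal C_X(\{e\})\ge\frac1{1+u(e)}.\tag{3}$$

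Under $Q$, the sums $\sum_{e\in\tau}1/w(e)$ and $\sum_{t=1}^{H-1}D_A(s_t)/w(s_t)$ have means at most $N$ and $H-1$. By Markov's inequality, with $Q$-probability at least $1/2$,
$$\sum_{e\in\tau}u(e)\le Hy\quad\text{and}\quad\sum_{t=1}^{H-1}\frac{D_A(s_t)}{w(s_t)}\le4(H-1).\tag{4}$$
Let $\nu$ be $Q$ conditioned on (4). Then $\nu(e\in\tau)\le2w(e)$.

Take $\tau$ in the support of $\nu$. Harris's inequality, (3), (4) and the AM–GM inequality give
$$\Pr\mathcal C_X(\tau)\ge(1+y)^{-H}.\tag{5}$$
Similarly, (1), (4) and AM–GM give
$$\frac{\nu(\tau)}{P_A(\tau)}\le\frac2\eta K^H\prod_{t=1}^{H-1}\frac{D_A(s_t)}{\eta\,w(s_t)}\le(4\kappa)^H.\tag{6}$$

**Step 2: conditioning adds few transitions.** For $\tau,\tau'$ in the support of $\nu$, put
$$r_X(\tau,\tau')=\frac{\Pr(\mathcal C_X(\tau')\mid\mathcal C_X(\tau))}{\Pr\mathcal C_X(\tau')}.$$
We claim that there is a random set $W$ of at most $H^2$ transitions, whose law depends only on $X$ and $\tau$, such that
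$$r_X(\tau,\tau')\le\mathbb E_W\prod_{e\in\tau'\cap W}(1+u(e)).\tag{7}$$

Go through the transitions $e$ of $\tau$ in order. If $e$ is not on a trajectory already found, inspect the uninspected trajectories through $e$, in a fixed order, until a present one is found. This search succeeds exactly on $\mathcal C_X(\tau)$. Conditionally on success, let $W$ be the union of the at most $H$ trajectories found.

Given the record of the search, the uninspected trajectories keep their original independent law. Only they can contain transitions outside $W$. So the conditional probability of $\mathcal C_X(\tau')$ is at most $\Pr\mathcal C_X(\tau'\setminus W)$. By Harris's inequality and (3),
$$\Pr\mathcal C_X(\tau'\setminus W)\le\Pr\mathcal C_X(\tau')\prod_{e\in\tau'\cap W}(1+u(e)).$$
Averaging over records proves (7).

**Step 3: few transitions have little effect.** For a fixed set $W$ with $|W|\le2H^2$ and for $k\in\{1,2\}$, we claim that
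$$\mathbb E_{\tau\sim\nu}\prod_{e\in\tau\cap W}(1+u(e))^k\le1+\frac{24H^2}{\mu}(1+y)^{kH-1}.\tag{8}$$

List each $u(e)$, $e\in\tau$, exactly $k$ times, as $a_1,\dots,a_{kH}$. Let $I$ index the entries that come from $W$. Then
$$\prod_{i\in I}(1+a_i)-1\le\sum_{i\in I}a_i\prod_{j\le kH,\ j\ne i}(1+a_j)\le3(1+y)^{kH-1}\sum_{i\in I}a_i.$$
The last step uses (4), AM–GM, and $(1+1/\ell)^\ell\le3$ with $\ell=kH-1$. It is trivial if $\ell=0$. Finally, $\mathbb E_\nu\sum_{i\in I}a_i\le2k|W|/\mu\le8H^2/\mu$, which proves (8).

**Step 4: two second moment bounds.** Let $f$ be the probability that no trajectory in $\mathcal B$ is stitched. The variable
$$Z=\sum_\tau\nu(\tau)\frac{\mathbf 1\{\mathcal C_A(\tau)\cap\mathcal C_B(\tau)\}}{\Pr\mathcal C_A(\tau)\Pr\mathcal C_B(\tau)}$$
has mean one and vanishes on failure, so $f\le\mathbb EZ^2-1$. Its second moment is $\mathbb E_{\tau,\tau'\sim\nu}[r_Ar_B]$. Apply (7) to both samples, and then apply (8) with $k=2$ to the union of the two sets. This gives
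$$f\le\frac{24H^2}{\mu}(1+y)^{2H-1}.\tag{9}$$

Now define $Z'$ in the same way, with $\mathcal C_A(\tau)$ replaced by the event that $\tau$ itself is present in sample $A$. These events are independent for distinct $\tau$. Each has inverse probability at most $1+1/(mP_A(\tau))$. Hence
$$\mathbb EZ'^2\le\mathbb E_{\tau,\tau'\sim\nu}[r_B]+\sum_\tau\frac{\nu(\tau)^2}{mP_A(\tau)\Pr\mathcal C_B(\tau)}.$$
By (5)–(8),
$$f\le\frac{24H^2}{\mu}(1+y)^{H-1}+\frac{(4\kappa(1+y))^H}{m}.\tag{10}$$

**Step 5: substituting the sample size.** Let $C\ge96$. The following cases cover all possibilities.

*Case 1: $H=h$, and the second term attains the minimum in $M$.* Take $\mu=CN^{1-1/(2H)}/H$ and put $z=N^{1/(2H)}$. Since $H\le2\ln N$, we have $z\ge\exp(1/4)$. Also $y=4z/C$. So (9) gives
$$f\le\frac{24H^3}{C}\Big(\frac1z+\frac4C\Big)^{2H-1}\le\frac{24H^3}{C}\,0.9^{\,2H-1}.$$

*Case 2: $H=h$, and the first term is strictly smaller.* This means that $H\ge2$ and $\kappa^{2H}<N$. Put $v=(\kappa^2N)^{1/(H+1)}$, so that $v\ge\kappa^2\ge32\kappa$. Take $m=Cv^H/H$. Then $\kappa y=4v/C$, so $\kappa(1+y)\le v/8$. Now (10) gives
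$$f\le\frac{24H^3\,8^{-H}+H\,2^{-H}}{C}.$$

*Case 3: $H>h=\lceil\ln N\rceil$.* Here $M(\kappa)\ge\kappa N/(3h)$, so it suffices to take $\mu=CN/h$. Then $(1+y)^{2H}\le\exp(8h/C)\le N^{1/6}$. Since $H^2\le N^{2/3}$, (9) gives
$$f\le24hN^{-1/6}/C.$$

In each case, $f\le1/20$ for a sufficiently large absolute constant $C$. ∎

### A.3 Upper Bound in Theorem 1, and Proof of Theorem 2

**Theorem 1.** Equivalent rewards are always accepted, by Proposition 2. Suppose $\Gamma\ge\varepsilon$, and let $\pi,\pi'$ attain $\Gamma$. For every $\theta$ and every $\xi\in[-1,1]$, we have $|g_\theta-\xi|\le2$ under both policies. By (2), one of them gives the set $\{g_\theta\ne\xi\}$ probability at least $\varepsilon/4$.

Split the samples into three independent blocks, and apply Lemma 1 to each with $\eta=\varepsilon/4$.

1. The first block yields a stitched trajectory $\tau_1$.
2. The second yields a stitched $\tau_2$ with $g_0(\tau_2)\ne g_0(\tau_1)$. The affine function $\theta\mapsto g_\theta(\tau_1)-g_\theta(\tau_2)$ therefore has at most one root $\theta^*$ in $[0,1]$.
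3. If this root exists, the third block yields a stitched $\tau_3$ with $g_{\theta^*}(\tau_3)\ne g_{\theta^*}(\tau_1)$.

All three steps succeed with probability at least $7/10$. The maximum in Definition 3 is then positive for every $\theta$. It is continuous in $\theta$, so $\widehat D>0$. ∎

**Theorem 2.** By Proposition 2, only the lower bound on $\widehat D$ needs proof, and we may assume $\Gamma>0$. Choose at most $5/\varepsilon$ grid points so that every $\theta\in[0,1]$ is within $\varepsilon/8$ of one. For each grid point, consider the sets
$$\{g_\theta\ge\mathbb E_\pi g_\theta-\varepsilon/4\}\quad\text{and}\quad\{g_\theta\le\mathbb E_{\pi'}g_\theta+\varepsilon/4\}.$$
Since $|g_\theta|\le1$, they have probability at least $\varepsilon/(8+\varepsilon)\ge\varepsilon/9$ under $\pi$ and $\pi'$ respectively.

Apply Lemma 1 to $\lceil\log_{10}(10/(\varepsilon\delta))\rceil$ independent blocks. By a union bound, with probability at least $1-\delta$, every one of these sets contains a stitched trajectory. By (2), the maximum in Definition 3 is then at least $\Gamma-\varepsilon/2$ on the grid. It is $4$-Lipschitz in $\theta$, so $\widehat D\ge\Gamma-\varepsilon$. ∎

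### A.4 Lower Bound in Theorem 1

We hide a sign $b\in\{\pm1\}$ as a product of $h$ random signs. Each factor stays hidden unless the two samples meet at the corresponding step. Let $\rho=8/\kappa\le1/2$. The integers $n\ge h$ and $d\ge1$ are chosen at the end.

**The environment.** There is a *hub* path $s_0=o_0\to o_1\to\dots\to o_H$. There are also $n$ *lanes*, each with two rails. Lane $i$ has states $(i,\sigma,t)$ for $\sigma\in\{\pm1\}$ and $1\le t<h$. We identify $(i,\sigma,0)$ with $s_0$, and $(i,\sigma,h)$ with $o_h$.

For $1\le t\le h$, *link* $(i,t)$ consists of $4d$ *slots* $(j,\sigma,\sigma')$, with $1\le j\le d$ and $\sigma,\sigma'\in\{\pm1\}$. Each slot has two actions, labeled $+1$ and $-1$. Both lead from $(i,\sigma,t-1)$ to $(i,\sigma',t)$.

Each lane state with $1\le t<h$ also has two *entry* transitions from $o_{t-1}$ and two *exit* transitions to $o_{t+1}$. One entry and one exit are reserved for each sampling policy. The environment is deterministic and has at most $17ndh+H$ transitions.

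**The sampling policies.** Given $b$, draw signs $x_{i,t}$ uniformly subject to $\prod_{t=1}^hx_{i,t}=b$ in every lane. Independently, draw a uniform sign $\zeta$ for every slot. In that slot, policy $A$ uses label $\zeta$ and policy $B$ uses label $\zeta\sigma\sigma'x_{i,t}$. Thus they use the same action exactly when $\sigma'=\sigma x_{i,t}$.

Apart from these labels, both policies follow the same rules.

- At a lane state, take a uniform outgoing slot with probability $\rho$. Otherwise take the reserved exit.
- At $s_0$, take a uniform slot of a uniform lane with probability $\rho/4$.
- At $o_{t-1}$ with $t<h$, take a uniform reserved entry with probability $(1-\rho)/4$ if $t=1$, and with probability $(1-\rho)/3$ if $t>1$.
- At hub states, follow the hub path with the remaining probability.

By induction, each lane state with $1\le t<h$ has visit probability $1/(8n)$. Each slot has visit probability $\rho/(16nd)$. Each hub transition has visit probability at least $1/2$.

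**The rewards.** On transitions used by $A$, let $R_A=\sigma$ in first links and $R_A=0$ elsewhere. On transitions used by $B$, let $R_B=\sigma'$ in last links and $R_B=0$ elsewhere. Sampled returns then lie in $\{-1,0,1\}$.

Let $\phi(i,\sigma,t)=\sigma\prod_{r\le t}x_{i,r}$ for $1\le t<h$, and let $\phi=0$ on the hub. On transitions used by both policies,
$$R_B(s,a,s')=b\,\big(R_A(s,a,s')-\phi(s')+\phi(s)\big).\tag{11}$$
This is clear on the hub. In a link, it follows from $\sigma'=\sigma x_{i,t}$. If $h>1$, that identity gives $\phi(s')=\sigma$ in a first link, $\phi(s')=\phi(s)$ in a middle link, and $\phi(s)=b\sigma'$ in a last link. If $h=1$, it reads $\sigma'=b\sigma$.

Set $R_A=0$ on transitions used by neither policy, and define all remaining rewards by (11). Then all rewards lie in $[-3,3]$, and $R_B$ is equivalent to $bR_A$.

For $\sigma=\pm1$, let $\pi_\sigma$ follow the hub with probability $1-\varepsilon/2$. Otherwise it starts on rail $\sigma$ of a uniform lane and follows the actions common to $A$ and $B$, with uniform $j$. It visits each link transition with probability at most $\varepsilon/(2nd)=K\rho/(16nd)$. Since $K\ge2$, it lies in $\Pi_K$. Its values are $J_A=\sigma\varepsilon/2$ and $J_B=b\sigma\varepsilon/2$. So a test must accept when $b=1$ and reject when $b=-1$.

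**The samples hide $b$.** Call the two samples, with the action labels $\pm1$ erased, the *skeleton*. Its law does not depend on $b$, $x$ or $\zeta$, and it determines all observed rewards. Call a lane *exposed* if each of its links has a slot used in both samples.

Fix a skeleton with no exposed lane. In every lane, take the first link with no shared slot. Flip its sign $x_{i,t}$, and flip $\zeta$ on the slots of that link used in sample $B$. This changes no observed label. It is a bijection between the equally likely parameter values for $b=1$ and those for $b=-1$. Hence the total variation distance $\Delta$ between the two laws of the data is at most the probability that some lane is exposed.

**Few lanes are exposed.** Fix a lane. Let $k_X(t)$ count the rollouts of sample $X$ that use its link $t$. Given which rollouts use which links, the indices $j$ are independent and uniform. So the lane is exposed with probability at most
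$$d^{-h}\ \mathbb E\prod_tk_A(t)\cdot\mathbb E\prod_tk_B(t).$$

One rollout uses link $t$ with probability $p=\rho/(4n)$. Given that it used link $r<t$, it uses link $t$ with probability
$$p_{r,t}\le\rho\,(\rho^{t-1-r}+1/n).$$
The first term accounts for staying in the lane. The second accounts for returning through the hub, where all lanes are equally likely. Since $n\ge h$, we have $\sum_{r<t}p_{r,t}\le3\rho$.

Expand $\prod_tk_X(t)$ as a sum over assignments of links to rollouts. Group the assignments by the partition of $\{1,\dots,h\}$ that they induce. By the Markov property, a block $t_1<\dots<t_\ell$ contributes a factor of at most $mp\,p_{t_1,t_2}\cdots p_{t_{\ell-1},t_\ell}$. A partition is determined by giving, for each $t$, its predecessor in its block or stating that it has none. Therefore
$$\mathbb E\prod_tk_X(t)\le\prod_{t=1}^h\Big(mp+\sum_{r<t}p_{r,t}\Big).$$
A union bound over lanes gives
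$$\Delta\le n\left[\frac{\rho^2}{d}\Big(\frac m{4n}+3\Big)^2\right]^h.\tag{12}$$

**Choice of parameters.** Let $m=\lfloor cM(\kappa)\rfloor$ and $U=\lfloor N/(34h)\rfloor$. For $N\ge N_0$, we have $m\ge h$ and $U\ge\max\{h,N/(68h)\}$. Any choice with $nd\le U$ uses at most $N$ transitions. Below, $C$ does not depend on $c$.

If $m\le U$, take $n=m$ and $d=\lfloor U/m\rfloor$. Then (12) and $hm\le c(\kappa^2N)^{h/(h+1)}$ give
$$\Delta\le m\Big(\frac{Chm}{\kappa^2N}\Big)^h\le c\,(Cc)^h.$$

If $m>U$, take $n=U$ and $d=1$. Then (12) and $hm\le c\kappa N^{1-1/(2h)}$ give
$$\Delta\le N\Big(\frac{Chm}{\kappa N}\Big)^{2h}\le(Cc)^{2h}.$$

For small $c$, both bounds are at most $1/4$. A successful test requires $\Delta\ge1/3$. ∎

### A.5 Proof of Lemma 2, and Upper Bound in Theorem 3

**Lemma 2.** The function $F=g_\theta-\xi$ is the return of some reward $R$. Let $V$ be the value function of $R$ under $P$. For transitions and states of positive probability, put $f(e)=\mathbb E_P[F\mid e\in\tau]$ and $f(s)=\mathbb E_P[F\mid\tau\text{ visits }s]$. By the Markov property, for $e=(s,a,s')$,
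$$f(e)-f(s)=R(e)+V(s')-V(s).$$
This is the standard martingale decomposition of the return, used for reward redistribution by Arjona-Medina et al. (2019). The right side sums to $F(\tau)-V(s_0)$ along a trajectory.

Assume $\Gamma>0$, and let $\pi,\pi'$ attain it. Since $|D_\pi-D_{\pi'}|\le KD$, (2) gives
$$\Gamma\le K\sum_{e=(s,a,s')}D(e)\,|f(e)-f(s)|\le2K\sum_eD(e)|f(e)|.$$
The last step holds because $f(s)$ is the $D$-weighted average of $f(e)$ over the transitions leaving $s$. ∎

This also gives the first row of Table 1. If $\Gamma\ge\varepsilon$ and $|\xi|\le1$, the lemma implies $P(g_\theta\ne\xi)\ge1/(4H\kappa)$. When both rewards label the same rollouts, each of the three steps in Appendix A.3 therefore succeeds with $O(H\kappa)$ rollouts.

**The test for Theorem 3.** We use at most $3m$ rollouts per sample. Let $n(e)$ count the occurrences of $e$ in a pilot batch of $m$ rollouts from sample $A$. Put $\omega(e)=1/(1+n(e))$. Take two further batches of size $m$ from each sample, indexed by $r=1,2$.

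Let $(F_1,F_2,F_3)=(G_A,G_B,1)$. Let $X_k^r(e)$ be the average of $F_k(\tau)\mathbf 1\{e\in\tau\}$ over batch $r$, using sample $B$ for $k=2$ and sample $A$ otherwise. For $\theta\in[0,1]$ and $\xi\in[-1,1]$, define
$$Y^r=(1-\theta)X_1^r-\theta X_2^r-\xi X_3^r,\qquad\widehat S(\theta,\xi)=\sum_e\omega(e)Y^1(e)Y^2(e).$$
Accept if $\min_{\theta,\xi}\widehat S\le48Hm^{-3/2}$. Given the pilot batch, the mean of $\widehat S$ is
$$S(\theta,\xi)=\sum_e\omega(e)\Big(\mathbb E_P[(g_\theta-\xi)\mathbf 1\{e\in\tau\}]\Big)^2.$$

**Estimation error.** Each of the nine sums $T_{kl}=\sum_e\omega(e)X_k^1(e)X_l^2(e)$ averages a function of $(\tau,\tau')$ over all pairs from two independent batches. This function is bounded in absolute value by $\sum_{e\in\tau\cap\tau'}\omega(e)$. Separate the covariance terms according to whether they share both rollouts or only one. Cauchy–Schwarz over the $H$ transitions of a rollout then gives
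$$\operatorname{Var}(T_{kl}\mid\text{pilot})\le\frac H{m^2}\sum_e\omega(e)^2D(e)^2+\frac{2H}m\sum_e\omega(e)^2D(e)^3.$$

The count $n=n(e)$ is binomial, so
$$\mathbb E\frac1{n+1}\le\frac1{mD(e)},\qquad\mathbb E\frac2{(n+1)(n+2)}\le\frac2{(mD(e))^2}.$$
Both expectations bound $\mathbb E\,\omega(e)^2$. Use the first bound in the first sum and the second bound in the second sum. As $\sum_eD(e)=H$, the expected conditional variance is at most $5H^2/m^3$.

By Chebyshev's inequality, all nine sums are within $12Hm^{-3/2}$ of their conditional means, except with probability $45/144<1/3$. The coefficients of $Y^r$ have absolute sum at most $2$. On this event, therefore,
$$\sup_{\theta,\xi}|\widehat S-S|\le48Hm^{-3/2}.$$

**Correctness.** For equivalent rewards, $S$ vanishes at some $(\theta,\xi)$, so the test accepts on this event. If $\Gamma\ge\varepsilon$, then Lemma 2 and Cauchy–Schwarz give, for all $(\theta,\xi)$,
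$$S(\theta,\xi)\ge\frac{1}{4\kappa^2\sum_e(1+n(e))}\ge\frac1{4\kappa^2(N+mH)}.$$
This exceeds $96Hm^{-3/2}$ once $m\ge C((H\kappa^2N)^{2/3}+(H\kappa)^4)$. The test then rejects. ∎

### A.6 Lower Bound in Theorem 3

Let $\lambda=45/\kappa<1$, $n=\lfloor c(N/\lambda^2)^{2/3}\rfloor$ and $d=\lfloor N/(6n)\rfloor$, where $c\le1/12$. Since $N\ge\kappa^{10}$,
$$d\ge\frac{(\lambda^4N)^{1/3}}{12c}\ge\lambda^{-2},\qquad\frac{n\lambda^4}{d^2}\le144c^3.\tag{13}$$

**The instance.** There is a hub path $s_0\to o_1\to\dots\to o_H$ with zero rewards. There are also $n$ gadgets $s_0\to v\to v'\to o_3$, each with its own states $v,v'$ and with $d$ parallel actions at each step. This uses at most $N$ transitions.

Given $b\in\{\pm1\}$, each gadget is independently of one of two equally likely types.

- A *plain* gadget has weight $\lambda$, and its actions are sampled uniformly. At its first step, the rewards $R_A$ are independent uniform signs and $R_B=bR_A$. Its other rewards are zero.
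- A *decoy* has weight $1$ and a uniformly chosen special first action. A rollout takes this action with probability $1/2$, and a uniform first action otherwise. Later actions are uniform. The rewards $R_A$ are independent and uniform on $\{-3,\dots,3\}$. We set $R_B=R_A+\phi(s')-\phi(s)$, where $\phi(v)$ and $\phi(v')$ are independent and uniform on $\{-2,0,2\}$, and $\phi=0$ on the hub.

The hub has weight $n$. The shared sampling policy chooses among the hub and the gadgets in proportion to weight. The total weight lies in $[n,2n]$. To normalize the returns, all rewards are finally divided by $9$. We describe the observations below before this division.

If $b=1$, the rewards are equivalent. Suppose $b=-1$. With probability tending to one as $n$ grows, each sign occurs on at least $nd/5$ plain first transitions. Let $\pi_\sigma$ take a uniform plain first transition of sign $\sigma$ with probability $9\varepsilon/2$, and then continue uniformly. Otherwise it follows the hub. It visits each plain transition with probability at most $45\varepsilon/(2nd)=K\lambda/(2nd)$, so it is covered. Its normalized values are $J_A=-J_B=\sigma\varepsilon/2$. Hence $\Gamma\ge\varepsilon$.

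**Reduction to one gadget.** Give each sample a Poisson number of rollouts with mean equal to the total weight. Both samples then have at least $n/2$ rollouts with probability tending to one.

The *record* of a gadget is the pair of lists of rollouts through it, with their rewards. Averaged over the instance, the records are independent with law $(L_b+\Lambda)/2$, where $L_b$ is the plain law and $\Lambda$ is the decoy law. The full data can be simulated from the records without knowing $b$.

Write $k_A,k_B$ for the lengths of the lists, and put $k=k_A+k_B$. Under $L_b$, these lengths are independent Poisson variables with mean $\lambda$. Call a transition *shared* if it occurs in both lists. Divide the records into three classes.

*Class 0: no first transition is shared.* Here $L_{1}$ and $L_{-1}$ agree.

*Class 1: exactly one first transition is shared, and step 2 or step 3 has no shared transition.* A decoy can produce any such plain record. Let $\phi(v)$ be the value of $R_B-R_A$ on the shared first transition. Let $\phi(v')=\phi(v)$ if step 3 has no shared transition, and let $\phi(v')=0$ otherwise. The record then prescribes consistent values of $R_A$ in $\{-3,\dots,3\}$ on at most $3k$ transitions. These potentials and rewards have probability at least $7^{-3k}/9$.

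Given the lengths, the recorded actions have probability $d^{-3k}$ in a plain gadget. In a decoy, the shared first action may be the special one, so they have probability at least $d\,2^{-k}d^{-3k}$. The lengths themselves have likelihood ratio at most $\exp(2)\lambda^k$. So for every record $z$ in this class,
$$L_b(z)\le\frac{67\,(686\lambda)^k}{d}\,\Lambda(z).$$
Given the lengths, the class has $L_b$-probability at most $k_Ak_B/d$. Hence
$$\sum_{z\in\text{Class 1}}\frac{L_b(z)^2}{\Lambda(z)}\le\frac{67}{d^2}\,\mathbb E\big[k_Ak_B(686\lambda)^k\big]\le\frac{C\lambda^4}{d^2}.$$
The last step uses $\mathbb E[k_Aa^{k_A}]=\lambda a\exp(\lambda(a-1))$.

*Class 2: all other records.* Either two first transitions are shared, or all three steps have a shared transition. By a union bound and (13),
$$L_b(\text{Class 2})\le\frac{\mathbb E[k_A(k_A-1)k_B(k_B-1)]}{d^2}+\frac{\mathbb E[(k_Ak_B)^3]}{d^3}\le\frac{\lambda^4}{d^2}+\frac{25\lambda^2}{d^3}\le\frac{26\lambda^4}{d^2}.$$

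**Conclusion.** We have $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$. So the squared Hellinger distance between the two record laws is at most
$$\sum_{b=\pm1}\Big(\sum_{z\in\text{Class 1}}\frac{L_b(z)^2}{\Lambda(z)}+L_b(\text{Class 2})\Big)\le\frac{C\lambda^4}{d^2}.$$
Squared Hellinger distance is subadditive over independent records. By (13), the two laws of the data are at total variation distance at most $\sqrt{144Cc^3}$. This is below $1/10$ for small $c$.

For $N\ge N_0$, a successful test using $\lfloor n/2\rfloor$ rollouts would separate these laws by more than $1/4$. Therefore $m_{\rm one}>\lfloor n/2\rfloor$, which is of order $(\kappa^2N)^{2/3}$. ∎
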